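# A short proof of the error bound for improved surrogate models based on neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An improved surrogate model combines two truncated least squares networks. One is fitted to an imperfect simulation model, the other to its residuals on experimental data. Kersting and Kohler bound the mean squared error of this estimate for bounded inputs, when the simulation model and its rescaled error satisfy smooth generalized hierarchical interaction models. We give a short, self-contained proof for the same estimate and the same logistic networks, with sufficiently large weight bounds and truncation heights. The approximation step consists of one explicit formula, and the noise is handled by the triangle inequality. The proof needs only a second moment of the noise, replaces $\log^3$ by $\log$, and makes the dependence on the truncation height $\beta$ explicit.

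*Key words and phrases:* imperfect models, neural networks, rate of convergence, surrogate models, uncertainty quantification.

## 1 Introduction

Suppose that the outcome of an experiment with a technical system, such as the largest amplitude of a vibrating beam, is to be predicted from a random input. Few measurements are available, and the computer simulation of the system is not exact. One can then fit a surrogate to the simulation and use the measurements only to correct it. Our aim is a simple proof of Theorem 1 of Kersting and Kohler [KK], which bounds the error of this procedure for neural networks.

Two observations shorten the argument.

1. **A single neuron can do all multiplications in a product.** Let $\sigma$ be the logistic function. The function $\varphi=2^\sigma$ is both a smooth coordinate and a smooth step, so local Taylor polynomials and an exact partition of unity can both be built from it. A product of values of $\varphi$ is the exponential of a sum of first-layer neurons. Since the left tail of $\sigma$ is exponential, one second-layer neuron computes such a product to any desired accuracy.

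2. **The noise does not have to be averaged out.** The asserted bound contains a multiple of the noise variance. Hence the noise, together with the error of the first network, can be treated as an arbitrary perturbation of the data. Only a one-sided comparison of empirical and true norms of bounded functions remains to be proved.

### 1.1 Discussion of related results

Improved surrogate models were proposed by Kohler and Krzyżak (2017b). Götz, Kersting and Kohler (2021), the detailed article on the subject of [KK], extend the method to least squares estimates and apply it to the networks of Bauer and Kohler (2019). This route uses empirical process theory for regression with sub-Gaussian noise. It also uses the approximation theorem of Bauer and Kohler, which imitates piecewise Taylor polynomials outside a set of small measure.

Uniform approximation results for sigmoidal networks are given by De Ryck, Lanthaler and Mishra (2021) for two hidden layers, and by Liu et al. (2026) for depth seven. The latter also obtain a regression rate with a single logarithm. Both papers construct monomials and products by finite differences of the activation function, and neither result is formulated for the architecture of [KK]. Our construction needs no finite differences, multiplication subnetworks or exceptional sets.

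Several ingredients are known. Gluing Taylor polynomials by a partition of unity is classical, and was used for networks by Yarotsky (2017). Partitions of unity made of differences of shifted sigmoids appear in Anastassiou (2011) and Costarelli and Spigler (2013). Exponential units as multipliers appear in Durbin and Rumelhart (1989) and Cotter (1990). Lemma 3 below is a standard covering argument, cf. Chapter 11 of Györfi et al. (2002) and Lemmas 4 and 5 of Schmidt-Hieber (2020). Our contribution is the joint use of $\varphi$ as coordinate and step, and the reduction in the second observation. No result from these papers is used in the proofs.

### 1.2 Notation

The components of a vector $x$ are $x^{(v)}$, and $\|x\|_1=\sum_v|x^{(v)}|$. For functions we write
$$\|f\|_{\infty,D}=\sup_{x\in D}|f(x)|,\qquad \|f\|^2=\int f^2\,d\mathbf P_X .$$
Truncation at height $b$ is $T_bz=\max\{-b,\min\{z,b\}\}$. Note that $|T_bz-y|\le|z-y|$ whenever $|y|\le b$.

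Let $p=q+s$ with $q\in\mathbb N_0$ and $s\in(0,1]$. A function is $(p,C)$-smooth if it is $q$ times continuously differentiable and its partial derivatives of order $q$ are Hölder continuous with exponent $s$ and constant $C$. Numbered constants are positive and are numbered as in [KK].

### 1.3 Outline

Sections 2 to 4 introduce the data, the function class and the estimate. Section 5 states the result, and Section 6 proves it.

## 2 Mathematical description of the problem

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, with $\mathbf E|Y|<\infty$. Put $m^*(x)=\mathbf E\{Y\mid X=x\}$ and $S=\operatorname{supp}(X)$. The simulation model is a function $m:\mathbb R^d\to\mathbb R$. We observe

- measurements $(X_i,Y_i)$ for $1\le i\le n$;
- simulation runs $(X_i,m(X_i))$ for $n<i\le n+L_n$;
- further inputs $X_i$ for $n+L_n<i\le n+L_n+N_n$.

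## 3 Generalized hierarchical interaction model

The following structure is due to Kohler and Krzyżak (2017a).

**Definition 1.** Generalized hierarchical interaction models of order $d^*$ are defined recursively.

a) A model of level $0$ is a function $x\mapsto g(a_1^Tx,\dots,a_{d^*}^Tx)$, where $g:\mathbb R^{d^*}\to\mathbb R$ and $a_1,\dots,a_{d^*}\in\mathbb R^d$.

b) A model of level $l+1$ is a function $\sum_{k=1}^Kg_k(f_{1,k},\dots,f_{d^*,k})$, where $g_k:\mathbb R^{d^*}\to\mathbb R$ and the $f_{j,k}$ are models of level $l$.

c) We call a model *regular* if all functions $g$ and $g_k$ in it are $(p,C)$-smooth, their partial derivatives of orders $0,\dots,q$ are bounded in absolute value by $c_3$, and all $g_k$ are Lipschitz continuous with constant $L$.

Part c) abbreviates the smoothness assumptions of [KK]. By adding zero summands we may use the same $K$ throughout. A regular model is bounded in absolute value by $Kc_3$.

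## 4 Definition of the estimate

Let $\sigma(t)=1/(1+e^{-t})$. The class $\mathcal F_{M,d,B}$ consists of the functions
$$x\mapsto\mu_0+\sum_{i=1}^M\mu_i\,\sigma\Big(\lambda_{i,0}+\sum_{j=1}^{4d^*}\lambda_{i,j}\,\sigma\Big(\theta_{i,j,0}+\sum_{v=1}^d\theta_{i,j,v}x^{(v)}\Big)\Big)$$
with all weights in $[-B,B]$. Put $\mathcal H^{(0)}_{M,B}=\mathcal F_{M,d,B}$ and
$$\mathcal H^{(l+1)}_{M,B}=\Big\{\sum_{k=1}^Kh_k(h_{1,k},\dots,h_{d^*,k}):\ h_k\in\mathcal F_{M,d^*,B},\ h_{j,k}\in\mathcal H^{(l)}_{M,B}\Big\}.$$

The surrogate $m_{L_n}=T_\beta\tilde m_{L_n}$ is computed from the simulation runs, where
$$\tilde m_{L_n}\in\arg\min_{h\in\mathcal H^{(l)}_{M_1,B_n}}\frac1{L_n}\sum_{i=n+1}^{n+L_n}|h(X_i)-m(X_i)|^2.\tag{1}$$
Its residuals are $\hat\epsilon_i=Y_i-m_{L_n}(X_i)$, $1\le i\le n$. For a weight $w^{(n)}\in[0,1]$, the correction is $\hat m_n^{\hat\epsilon}=T_{c_1\alpha_n}\tilde m_n^{\hat\epsilon}$, where
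$$\tilde m_n^{\hat\epsilon}\in\arg\min_{h\in\mathcal H^{(l)}_{M_2,B_n}}\Big(\frac{w^{(n)}}n\sum_{i=1}^n|\hat\epsilon_i-h(X_i)|^2+\frac{1-w^{(n)}}{N_n}\sum_{i=1}^{N_n}|h(X_{n+L_n+i})|^2\Big).\tag{2}$$
Both minima exist by compactness, and any measurable choice of minimizers is allowed. The improved surrogate model is
$$\hat m_n=m_{L_n}+\hat m_n^{\hat\epsilon}.$$

## 5 Main result

**Theorem 1.** *Let $n,L_n,N_n\in\mathbb N$ with $2\le n\le L_n\le n^{c_2}$. Let $\beta\ge1$, $0<\alpha_n\le c_6$ and $\alpha_n^*\ge0$. In the setting of Section 2, suppose that $S$ is bounded and that*

- *(A1) $m$ and $(m^*-m)/\alpha_n$ are regular models of order $d^*$ and level $l$;*
- *(A2) $|m|\le\beta$ and $|m^*-m|\le c_5\alpha_n$;*
- *(A3) $\mathbf E|Y-m^*(X)|^2\le(\alpha_n^*)^2$.*

*Define $\hat m_n$ as in Section 4, with*
$$M_1=\Big\lceil c_7L_n^{\frac{d^*}{2p+d^*}}\Big\rceil,\qquad M_2=\Big\lceil c_8n^{\frac{d^*}{2p+d^*}}\Big\rceil,\qquad B_n=n^{c_9},$$
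*where $c_7,c_8>0$ are arbitrary and*
$$c_1\ge c_5,\qquad c_9\ge c_2\,\frac{p+d^*}{2p+d^*}.\tag{3}$$
*Then*
$$\mathbf E|Y-\hat m_n(X)|^2\le c\Big((\alpha_n^*)^2+\alpha_n^2\log(n)\,n^{-\frac{2p}{2p+d^*}}+\beta^2\log(L_n)\,L_n^{-\frac{2p}{2p+d^*}}+(1-w^{(n)})\alpha_n^2\Big).\tag{4}$$
*The constant $c$ depends only on $d,d^*,l,K,p,C,L$, the numbered constants, and a number $A\ge1$ such that $[-A,A]^d$ contains $S$ and the vectors $a_v$ of the two models.*

**Remark 1.** Since $\log\nu\le(\log\nu)^3/(\log2)^2$ for $\nu\ge2$, inequality (4) implies the assertion of [KK]:
$$\begin{aligned}\mathbf E|Y-\hat m_n(X)|^2\le{}&c_{10}(\alpha_n^*)^2+c_{11}\alpha_n^2\log(n)^3n^{-\frac{2p}{2p+d^*}}+c_{12}\log(L_n)^3L_n^{-\frac{2p}{2p+d^*}}\\&+c_{13}(1-w^{(n)})\alpha_n^2+\frac{c_{14}\alpha_n^2}n+\frac{c_{15}}{L_n}.\end{aligned}\tag{5}$$
For $w^{(n)}=1$ it likewise gives their bound by a constant times the maximum of the first three terms. The tuning constants $c_1$ and $c_9$ are left unspecified in [KK], and (3) says how large it suffices to take them. The third moment condition, the sub-Gaussian condition and the lower bounds on $\alpha_n$ and $N_n$ imposed there are not needed.

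**Remark 2.** In (5) only $c_{12}$ depends on $\beta$, and it can be chosen uniformly as long as $\beta$ is at most a fixed multiple of $\log L_n$. The statement in [KK] admits any $1\le\beta\le n+L_n$ and does not say on what the constants depend. For arbitrary minimizers in (1) they cannot be uniform over that whole range, as the example in Section 6.4 shows.

## 6 Proofs

The letter $c$ denotes constants of the kind described in Theorem 1. Its value may change from one occurrence to the next.

### 6.1 Approximation by neural networks

**Lemma 1.** *Let $g:\mathbb R^{d^*}\to\mathbb R$ be $(p,C)$-smooth with partial derivatives of orders $0,\dots,q$ bounded by $c_3$, and let $Q=[-a,a]^{d^*}$ with $a>0$. There is a constant $c$, depending also on $a$, such that for all $J\in\mathbb N$, $M\ge cJ^{d^*}$ and $B\ge cJ^{p+d^*}$ some $h\in\mathcal F_{M,d^*,B}$ satisfies*
$$\|h-g\|_{\infty,Q}\le cJ^{-p}.$$

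**Proof.** An affine change of variables can be absorbed into the first layer, so we may take $Q=[0,1]^{d^*}$ instead. The function
$$\varphi(t)=2^{\sigma(t)}$$
is an increasing $C^\infty$-diffeomorphism from $\mathbb R$ onto $(1,2)$. It satisfies $\varphi(t)-1\le\sigma(t)\le e^t$ and $2-\varphi(t)\le2(1-\sigma(t))\le2e^{-t}$.

*In the first step we use $\varphi$ as a step function.* Put $\gamma_0=2$, $\gamma_{J+1}=1$ and $\gamma_j(t)=\varphi(Jt-j)$ for $1\le j\le J$. The differences $\psi_j=\gamma_j-\gamma_{j+1}$, $0\le j\le J$, are nonnegative and sum to one. For $t\in[0,1]$ we have
$$\psi_j(t)\le6e^{-|Jt-j|}.$$
Indeed, if $Jt<j$, then $j\ge1$ and we use $\psi_j\le\gamma_j-1$. If $Jt>j$, then $j<J$ and we use $\psi_j\le2-\gamma_{j+1}$. If $Jt=j$, we use $\psi_j\le1$. Hence the products $\Psi_{\mathbf j}(x)=\prod_v\psi_{j_v}(x^{(v)})$, for $\mathbf j\in\{0,\dots,J\}^{d^*}$, satisfy on $Q$
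$$\sum_{\mathbf j}\Psi_{\mathbf j}(x)=1,\qquad0\le\Psi_{\mathbf j}(x)\le6^{d^*}e^{-\|Jx-\mathbf j\|_1}.\tag{6}$$

*In the second step we use $\varphi$ as a coordinate.* Let $\Phi(x)=(\varphi(x^{(1)}),\dots,\varphi(x^{(d^*)}))$. On the compact cube $\Phi(Q)$, the chain rule shows that $g\circ\Phi^{-1}$ is $(p,c)$-smooth, with derivatives up to order $q$ bounded by $c$. Let $P_{\mathbf j}$ be its Taylor polynomial of degree $q$ at $\Phi(\mathbf j/J)$. The coefficients of $P_{\mathbf j}$ are bounded by $c$. Since $\Phi$ is Lipschitz continuous, Taylor's theorem gives
$$|g(x)-P_{\mathbf j}(\Phi(x))|\le c\,\|x-\mathbf j/J\|_1^p\qquad(x\in Q).$$
By (6), the function
$$G(x)=\sum_{\mathbf j}\Psi_{\mathbf j}(x)\,P_{\mathbf j}(\Phi(x))$$
therefore satisfies, for $x\in Q$,
$$|g(x)-G(x)|\le cJ^{-p}\sum_{\mathbf j\in\mathbb Z^{d^*}}\|Jx-\mathbf j\|_1^p\,e^{-\|Jx-\mathbf j\|_1}\le cJ^{-p}.\tag{7}$$
For the last inequality, use $t^pe^{-t}\le ce^{-t/2}$ and sum geometric series in each coordinate.

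*In the third step we turn $G$ into a network.* Multiplying out writes $G$ as a linear combination of products of values of $\varphi$. Thus
$$G(x)=\sum_{i=1}^Ib_i\,2^{z_i(x)},\qquad I\le\big(2(q+1)(J+1)\big)^{d^*},\qquad|b_i|\le c,$$
where each $z_i(x)$ has the form
$$\sum_{v=1}^{d^*}\Big(k_v\,\sigma(x^{(v)})+e_v\,\sigma(Jx^{(v)}-j_v)\Big)$$
with $k_v\in\mathbb N_0$, $\sum_vk_v\le q$, $e_v\in\{0,1\}$ and $j_v\in\{1,\dots,J\}$. In particular, $z_i$ uses $2d^*$ first-layer neurons and $0\le z_i\le q+d^*$.

For $R\ge1$ and $z\in\mathbb R$,
$$0\le2^z-R\,\sigma(z\log2-\log R)=\frac{4^z}{R+2^z}\le\frac{4^z}R.$$
Take $R=J^{p+d^*}$ and
$$h(x)=\sum_{i=1}^Ib_iR\;\sigma\big(z_i(x)\log2-\log R\big).$$
Then $|h-G|\le cI/R\le cJ^{-p}$, and all weights of $h$ are bounded by $cR$. Setting unused weights to zero, we get $h\in\mathcal F_{M,d^*,B}$. Together with (7) this proves the lemma. $\square$

**Lemma 2.** *Let $f$ be a regular model of order $d^*$ and level $l$, and let $[-A,A]^d$ contain $S$ and the vectors $a_v$ of $f$. There is a constant $c$ such that for all $J\in\mathbb N$, $M\ge cJ^{d^*}$ and $B\ge cJ^{p+d^*}$ some $h\in\mathcal H^{(l)}_{M,B}$ satisfies $\|h-f\|_{\infty,S}\le cJ^{-p}$.*

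**Proof.** We use induction on the level. At level $0$, apply Lemma 1 with $a=dA^2$ and absorb the linear forms $a_v^Tx$ into the first layer. This increases the bound on the weights by a factor of at most $d^*A$.

Now let $f=\sum_kg_k(f_{1,k},\dots,f_{d^*,k})$, and let $h_{j,k}$ approximate $f_{j,k}$ as in the induction hypothesis. On $S$ the $h_{j,k}$ are bounded by $a=Kc_3+c$, which does not depend on $J$. Let $h_k$ approximate $g_k$ on $Q=[-a,a]^{d^*}$ as in Lemma 1, and put $h=\sum_kh_k(h_{1,k},\dots,h_{d^*,k})$. The Lipschitz continuity of the $g_k$ yields
$$\|h-f\|_{\infty,S}\le\sum_{k=1}^K\Big(\|h_k-g_k\|_{\infty,Q}+L\sum_{j=1}^{d^*}\|h_{j,k}-f_{j,k}\|_{\infty,S}\Big)\le cJ^{-p}.\qquad\square$$

### 6.2 From the empirical error to the $L_2$ error

**Lemma 3.** *Let $Z_1,\dots,Z_\nu$ be independent copies of $X$, where $S\subseteq[-A,A]^d$. Let $b>0$, $B\ge1$ and $0<\delta\le1$, and let $f$ be measurable with $|f|\le b$. Every random $\hat h\in\mathcal H^{(l)}_{M,B}$, which may depend on the $Z_i$ and on other data, satisfies*
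$$\mathbf E\|T_b\hat h-f\|^2\le2\,\mathbf E\Big\{\frac1\nu\sum_{i=1}^\nu|T_b\hat h(Z_i)-f(Z_i)|^2\Big\}+c\,b^2\,\frac M\nu\log\frac{2MB}\delta+12b\delta.$$

**Proof.** We first round the weights. A network in $\mathcal H^{(l)}_{M,B}$ has $W\le cM$ weights and is evaluated in $3(l+1)$ stages. Each computed value is a sum of at most $W$ terms, possibly followed by $\sigma$. Each term is a weight times either $1$ or a value of the previous stage. On $S$ all values are bounded by $V=AWB$, because they are inputs, values of $\sigma$, or affine combinations of values of $\sigma$.

Round every weight towards zero to a multiple of $\eta>0$. Since $|\sigma'|\le1$, the largest resulting change $\kappa_t$ at stage $t$ satisfies $\kappa_0=0$ and $\kappa_t\le W(B\kappa_{t-1}+V\eta)$. Hence $\kappa_t\le(2WB)^tV\eta$. With $\eta=\delta/(V(2WB)^{3(l+1)})$, rounding changes each network by at most $\delta$ on $S$. The set $\mathcal G$ of rounded networks satisfies
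$$\log|\mathcal G|\le W\log(2B/\eta+1)\le cM\log(2MB/\delta).$$

For a network $h$ put
$$u_h=\frac{|T_bh-f|^2}{4b^2}\in[0,1],\qquad D_h=\frac\nu2\int u_h\,d\mathbf P_X-\sum_{i=1}^\nu u_h(Z_i).$$
From $e^{-u}\le1-u/2$ on $[0,1]$ we get $\mathbf Ee^{-u_h(Z_i)}\le\exp(-\frac12\int u_h\,d\mathbf P_X)$. By independence, $\mathbf Ee^{D_h}\le1$ for each fixed $h$. Jensen's inequality gives
$$\mathbf E\max_{h\in\mathcal G}D_h\le\log\sum_{h\in\mathcal G}\mathbf Ee^{D_h}\le\log|\mathcal G|.$$
Rounding changes $u_h$ by at most $\delta/b$ on $S$, so $\mathbf ED_{\hat h}\le\log|\mathcal G|+3\nu\delta/(2b)$. Multiplying by $8b^2/\nu$ gives the assertion. $\square$

### 6.3 Proof of Theorem 1

Write $r_\nu=\nu^{-2p/(2p+d^*)}$, $\rho=m^*-m$ and $w=w^{(n)}$. The choice of the parameters implies
$$\frac{M_1}{L_n}\le cr_{L_n},\qquad\frac{M_2}n\le cr_n,\qquad\frac1{L_n}\le r_{L_n},\qquad\log(2M_iB_nL_n)\le c\log n\quad(i=1,2).\tag{8}$$

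*In the first step we find $h_1\in\mathcal H^{(l)}_{M_1,B_n}$ and $h_2\in\mathcal H^{(l)}_{M_2,B_n}$ with*
$$\|h_1-m\|_{\infty,S}^2\le cr_{L_n},\qquad\|h_2-\rho\|_{\infty,S}^2\le c\alpha_n^2r_n.\tag{9}$$
Apply Lemma 2 with $J=\lfloor\tau\nu^{1/(2p+d^*)}\rfloor$ and $B=B_n/\max\{1,c_6\}$, once to $m$ with $\nu=L_n$ and once to $\rho/\alpha_n$ with $\nu=n$. By (3) we have $B_n\ge\nu^{(p+d^*)/(2p+d^*)}$ in both cases. Hence the conditions on $M$ and $B$ hold if the constant $\tau>0$ is small enough.

If $J\ge1$, the squared error is at most $cJ^{-2p}\le cr_\nu$. If $J=0$, then $\nu\le c$, and the zero network already has squared error at most $(Kc_3)^2\le cr_\nu$. Multiplying the outermost weights of the second network by $\alpha_n\le c_6$ gives (9).

*In the second step we bound the error of the surrogate.* By (1) and (9), the empirical squared error of $\tilde m_{L_n}$ is almost surely at most $cr_{L_n}$. Truncation does not increase it, since $|m|\le\beta$. Lemma 3 with $\nu=L_n$, $b=\beta$ and $\delta=1/L_n$, together with (8), yields
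$$\Delta:=\mathbf E\|m_{L_n}-m\|^2\le c\beta^2\log(L_n)\,r_{L_n}.\tag{10}$$

*In the third step we bound the error of the correction.* For $y\in\mathbb R^n$ let $\|y\|_n^2=\frac1n\sum_{i=1}^ny_i^2$, and identify a function with its values at $X_1,\dots,X_n$. Then $\hat\epsilon=\rho+\xi$, where
$$\xi_i=\big(Y_i-m^*(X_i)\big)+(m-m_{L_n})(X_i).$$
Since $m_{L_n}$ is independent of $X_1,\dots,X_n$, assumption (A3) gives
$$\mathbf E\|\xi\|_n^2\le2(\alpha_n^*)^2+2\Delta.\tag{11}$$
By (A2) and (9) we have $|h_2|\le c\alpha_n$ on $S$. Comparing the minimizer in (2) with $h_2$, we obtain almost surely
$$w\|\hat\epsilon-\tilde m_n^{\hat\epsilon}\|_n^2\le w\|\hat\epsilon-h_2\|_n^2+c(1-w)\alpha_n^2\le2\|\xi\|_n^2+c\alpha_n^2(r_n+1-w).$$
Because $|\rho|\le c_1\alpha_n$, the error $|\hat m_n^{\hat\epsilon}-\rho|$ is bounded both by $|\tilde m_n^{\hat\epsilon}-\rho|$ and by $2c_1\alpha_n$. Therefore
$$\begin{aligned}\|\hat m_n^{\hat\epsilon}-\rho\|_n^2&\le w\|\tilde m_n^{\hat\epsilon}-\rho\|_n^2+4c_1^2(1-w)\alpha_n^2\\&\le2w\|\tilde m_n^{\hat\epsilon}-\hat\epsilon\|_n^2+2\|\xi\|_n^2+4c_1^2(1-w)\alpha_n^2\\&\le6\|\xi\|_n^2+c\alpha_n^2(r_n+1-w).\end{aligned}$$
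Apply Lemma 3 with $f=\rho$, $\nu=n$, $b=c_1\alpha_n$ and $\delta=1/L_n$. By (8), (11) and $\alpha_n\le c_6$,
$$\mathbf E\|\hat m_n^{\hat\epsilon}-\rho\|^2\le c\Big((\alpha_n^*)^2+\Delta+\alpha_n^2\log(n)\,r_n+(1-w)\alpha_n^2+r_{L_n}\Big).\tag{12}$$

*Finally we add up the errors.* We have
$$Y-\hat m_n(X)=\big(Y-m^*(X)\big)+(m-m_{L_n})(X)+(\rho-\hat m_n^{\hat\epsilon})(X),$$
and $(X,Y)$ is independent of the data. Hence
$$\mathbf E|Y-\hat m_n(X)|^2\le3(\alpha_n^*)^2+3\Delta+3\,\mathbf E\|\hat m_n^{\hat\epsilon}-\rho\|^2.$$
Inserting (10) and (12) proves (4). $\square$

### 6.4 An example for Remark 2

This example is not needed for Theorem 1. Take $d=d^*=1$, $l=0$, $Y=0$, $m=0$, $\alpha_n^*=0$, $\alpha_n=w^{(n)}=1$, $L_n=N_n=\beta=n$ and $B_n=n^2$. For bounded $X$ and large $n$, all assumptions of [KK] hold. With constants independent of $\beta$, the right-hand side of (5) would tend to zero.

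The union of the classes $\mathcal F_{M,1,B}$ is a vector space. By Lemma 1, its restriction to a finite set is dense in, and hence equal to, the space of all functions on that set. So for each $j\ge2$ there is a network $f_j$ with $f_j(1/j)=1$ and $f_j(1/i)=0$ for $i<j$.

Choose $n_2\ge4$ and $n_{j+1}\ge2n_j$ so large that $nf_j\in\mathcal F_{M_1,1,B_n}$ for $n=n_j$. Let $\mathbf P\{X=1/j\}=1/n_j$ for $j\ge2$, with the remaining mass at $1$.

For $n=n_j$, all simulation inputs exceed $1/j$ with probability at least $(1-2/n)^n\ge1/16$. On this event $nf_j$ is a minimizer in (1). If it is chosen, then $\hat m_n(1/j)\ge n-c_1$. For large $j$ it follows that
$$\mathbf E|Y-\hat m_n(X)|^2\ge\frac{(n-c_1)^2}{16n},$$
which tends to infinity along $n=n_j$.

## References

[KK] Kersting, S. and Kohler, M. Estimation of an improved surrogate model in uncertainty quantification by neural networks. CRC 805, Technische Universität Darmstadt.

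Anastassiou, G. A. (2011). Multivariate sigmoidal neural network approximation. *Neural Networks* 24, 378–386.

Bauer, B. and Kohler, M. (2019). On deep learning as a remedy for the curse of dimensionality in nonparametric regression. *Annals of Statistics* 47, 2261–2285.

Costarelli, D. and Spigler, R. (2013). Multivariate neural network operators with sigmoidal activation functions. *Neural Networks* 48, 72–77.

Cotter, N. E. (1990). The Stone–Weierstrass theorem and its application to neural networks. *IEEE Transactions on Neural Networks* 1, 290–295.

De Ryck, T., Lanthaler, S. and Mishra, S. (2021). On the approximation of functions by tanh neural networks. *Neural Networks* 143, 732–750.

Durbin, R. and Rumelhart, D. E. (1989). Product units: a computationally powerful and biologically plausible extension to backpropagation networks. *Neural Computation* 1, 133–142.

Götz, B., Kersting, S. and Kohler, M. (2021). Estimation of an improved surrogate model in uncertainty quantification by neural networks. *Annals of the Institute of Statistical Mathematics* 73, 249–281.

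Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.

Kohler, M. and Krzyżak, A. (2017a). Nonparametric regression based on hierarchical interaction models. *IEEE Transactions on Information Theory* 63, 1620–1630.

Kohler, M. and Krzyżak, A. (2017b). Improving a surrogate model in uncertainty quantification by real data. Preprint.

Liu, Y., Wang, Z., Wu, L. and Zhang, S. (2026). Smoothness adaptivity in constant-depth neural networks: optimal rates via smooth activations. arXiv:2602.19691.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Annals of Statistics* 48, 1875–1897.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 103–114.
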